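# The projected gradient method for vector optimization without line search: sharp stepsize conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graña Drummond and Iusem proved that the projected gradient method for convex vector optimization converges to a weakly efficient point when nonsummable, square summable stepsizes $\alpha_k$ are combined with an Armijo search and some feasible point dominates all the iterates. They left open whether the search can be removed. We study the method with the same class of stepsizes and no search, for convex objectives with locally $\nu$-Hölder Jacobian, and we assume of the iterates only that they are bounded. For $0<\nu<1$, let $r_k=\sum_{i\ge k}\alpha_i^{(1+\nu)/(1-\nu)}$. If the ordering cone and the feasible set are polyhedral, the iterates converge to a weakly efficient point whenever $\sum_k\alpha_kr_k^{1+\nu}<\infty$. When $\alpha_{k+1}/\alpha_k\to1$, this condition is also necessary for convergence on all such problems. For arbitrary cones and feasible sets, $\sum_k\alpha_kr_k<\infty$ is sufficient. Convergence is guaranteed for all nonincreasing stepsizes in this class if and only if $\nu\ge(\sqrt{33}-3)/6$ in the polyhedral case, and if and only if $\nu\ge1/2$ in the general case.

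**Key words:** vector optimization, weak efficiency, projected gradient methods, exogenous stepsizes, Hölder continuity, quasi-Fejér convergence.

## 1 Introduction

### 1.1 The problem

Let $K\subset\mathbb R^m$ be a closed, convex, pointed cone with nonempty interior, and let $K^*$ be its dual cone. We write $w\preceq w'$ when $w'-w\in K$, and $w\prec w'$ when $w'-w\in\operatorname{int}K$. Let $C\subset\mathbb R^n$ be nonempty, closed and convex. Throughout the paper, $f:\mathbb R^n\to\mathbb R^m$ is continuously differentiable, with Jacobian $J_f$, and $K$-convex, which means that $\langle y,f(\cdot)\rangle$ is convex for each $y\in K^*$. The problem is

$$\min\nolimits_K f(x)\quad\text{s.t. }x\in C. \tag{1}$$

A point $x^*\in C$ is *weakly efficient* if no $x\in C$ satisfies $f(x)\prec f(x^*)$. We call (1) *polyhedral* when both $K$ and $C$ are polyhedra. This includes multiobjective problems ($K=\mathbb R^m_+$) with linear constraints or with none.

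We fix a compact set $G$ of unit vectors which generates $K^*$ as a convex cone, and put $\varphi(w)=\max_{y\in G}\langle y,w\rangle$. Then $w\preceq0$ is equivalent to $\varphi(w)\le0$, and $w\prec0$ is equivalent to $\varphi(w)<0$.

### 1.2 The projected gradient method with exogenous stepsizes

Building on the steepest descent methods of [9] and [13], Graña Drummond and Iusem [12] introduced the following iteration. Take $x^0\in C$ and positive numbers $\alpha_k$ with

$$\sum_{k=0}^\infty\alpha_k=\infty,\qquad\sum_{k=0}^\infty\alpha_k^2<\infty. \tag{2}$$

Set $\eta_k=\max_{y\in G}\|J_f(x^k)^\top y\|$, $\beta_k=\alpha_k/\eta_k$, and

$$v^k=\operatorname*{argmin}_{v\in C-x^k}\Big\{\tfrac12\|v\|^2+\beta_k\,\varphi\big(J_f(x^k)v\big)\Big\},\qquad x^{k+1}=x^k+\gamma_kv^k. \tag{3}$$

Their main result (Theorem 2 in the 2002 preprint of [12]) concerns factors $\gamma_k\in(0,1]$ found by an Armijo search. It states that $\{x^k\}$ converges to a weakly efficient point if the set

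$$T=\{x\in C: f(x)\preceq f(x^k)\text{ for all }k\}$$

is nonempty. The search makes $\{f(x^k)\}$ monotone, so every cluster point lies in $T$. For that method, the hypothesis $T\neq\emptyset$ is therefore equivalent to boundedness of $\{x^k\}$, and it always holds when $C$ is compact.

The theorem uses two devices to control the step, although for $m=1$ either one is enough [1, 15]. The authors of [12] discuss the removal of each of them. They point out that without the search the values need not be monotone, and that their proof then has no set known to contain the cluster points.

### 1.3 Later results for vector-valued problems

The exogenous stepsizes were removed by Fukuda and Graña Drummond [10], who kept the search. This line of work was extended to inexact directions [11], quasiconvex objectives [3] and composite objectives [4].

Less is known about removing the search. With Lipschitz gradients one can use a constant stepsize determined by the Lipschitz constant [22]. The adaptive rules of [8] and [16] need no search, and give, respectively, a rate for a criticality measure and criticality of cluster points. The methods of [20] and [17] cover Hölder gradients, but they backtrack.

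The closest works are the subgradient methods with exogenous stepsizes of Bello Cruz [2] and of Da Cruz Neto et al. [7]. To our knowledge, their convergence results rest on a hypothesis of the type $T\ne\emptyset$. For a nonmonotone method this is a substantial assumption on the generated sequence: in Section 4 it fails for smooth convex problems on compact boxes. We know of no earlier determination of the stepsizes for which boundedness alone implies convergence.

### 1.4 The method without line search

We call (3) with $\gamma_k\equiv1$ the *search-free method*. It never evaluates $f$. Condition (2) is assumed throughout.

For $\nu\in(0,1]$, let $\mathcal H_\nu$ be the class of problems (1) in which $J_f$ is $\nu$-Hölder on bounded subsets of $C$. Let $\mathcal P_\nu$ be its polyhedral subclass. We say that $\{\alpha_k\}$ is *safe* for a class if, on every problem of the class, every bounded infinite sequence generated by the search-free method converges to a weakly efficient point. For $\nu<1$ define

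$$p=\frac{1+\nu}{1-\nu},\qquad r_k=\sum_{i\ge k}\alpha_i^p\in(0,\infty], \tag{4}$$

and, for $\theta\in\{0,\nu\}$, consider the condition

$$\sum_{k=0}^\infty\alpha_k\,r_k^{1+\theta}<\infty. \tag{$S_\theta$}$$

We prove that $(S_0)$ implies safety for $\mathcal H_\nu$ (Theorem 1), and that the weaker condition $(S_\nu)$ implies safety for $\mathcal P_\nu$ (Theorem 2). Theorem 3 gives converses, using only two objectives. Together they yield the following table (Theorem 4), whose first two rows refer to $\nu<1$.

| Stepsizes satisfying (2) | Class $\mathcal P_\nu$ | Class $\mathcal H_\nu$ |
|---|---|---|
| $\alpha_{k+1}/\alpha_k\to1$ | safe iff $(S_\nu)$ | safe if $(S_0)$; not safe if $\sup_kr_k\sum_{i\le k}\alpha_i=\infty$ |
| $\alpha_k=(k+1)^{-a}$ | safe iff $a>\frac{(1-\nu)(2+\nu)}{2+\nu+\nu^2}$ | safe if $a>1-\nu$; not safe if $a<1-\nu$ |
| nonincreasing | all safe iff $\nu\ge\frac{\sqrt{33}-3}{6}\approx0.457$ | all safe iff $\nu\ge\frac12$ |
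| arbitrary | all safe iff $\nu=1$ | all safe iff $\nu=1$ |

The number $r_k$ measures how much the objectives can still increase after iteration $k$. The estimate behind this is the comparison of a Hölder remainder with a quadratic, familiar from universal gradient methods [19]. Theorem 1 combines it with the quasi-Fejér argument of [1, 6, 12]. For Theorem 2 we replace the fixed reference point of that argument by a moving one, built backwards in time from Hoffman's error bound [14].

In the counterexamples, an oscillation in one variable forces a drift in a second, and this drift steers a third back and forth. They are built in stages that leave earlier iterates unchanged, as with the resisting oracles of [18]. Nonconvergence examples for other methods in smooth convex optimization appear in [5].

## 2 The method without line search: general case

### 2.1 The algorithm

In Sections 2 and 3, $\{x^k\}$ is generated by (2)–(3) with arbitrary factors satisfying

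$$\gamma_k\in(0,1],\qquad\sum_{k=0}^\infty\gamma_k\alpha_k=\infty. \tag{5}$$

No decrease of $f$ is required, and $\gamma_k\equiv1$ is allowed. All iterates lie in $C$ by convexity. If $\eta_k=0$, then $x^k$ minimizes $\langle y,f(\cdot)\rangle$ for every $y\in G$, so it is weakly efficient and the method stops. We assume from now on that $\eta_k>0$ for all $k$.

### 2.2 Preliminaries

The first proposition is a variant of the basic estimates of [12].

**Proposition 1.** *For each $k$ there is $y^k\in\operatorname{conv}G$ with $\langle y^k,J_f(x^k)v^k\rangle=\varphi(J_f(x^k)v^k)$ and*

$$\langle v^k+\beta_kJ_f(x^k)^\top y^k,\;x-x^k-v^k\rangle\ge0\quad\text{for all }x\in C. \tag{6}$$

*Moreover $\|v^k\|\le\alpha_k$, $\ \varphi(J_f(x^k)v^k)\le-\|v^k\|^2/\beta_k$, and for all $x\in C$,*

$$\|x^{k+1}-x\|^2\le\|x^k-x\|^2+2\gamma_k\beta_k\langle y^k,f(x)-f(x^k)\rangle+2\alpha_k^2. \tag{7}$$

*Proof.* The function $\varphi$ is the support function of the compact set $\operatorname{conv}G$, so $\partial\varphi(w)=\{y\in\operatorname{conv}G:\langle y,w\rangle=\varphi(w)\}$. The first assertion is then the optimality condition for the subproblem in (3) (see [21], Sections 23 and 27). Write $J=J_f(x^k)$. Taking $x=x^k$ in (6) gives

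$$\|v^k\|^2\le-\beta_k\langle y^k,Jv^k\rangle\le\beta_k\eta_k\|v^k\|=\alpha_k\|v^k\|.$$

This proves the two bounds, and also $-\beta_k\langle y^k,Jv^k\rangle\le\alpha_k^2$. By (6) and convexity of $\langle y^k,f(\cdot)\rangle$,

$$\begin{aligned}\|x^k+v^k-x\|^2&=\|x^k-x\|^2-\|v^k\|^2+2\langle v^k,x^k+v^k-x\rangle\\&\le\|x^k-x\|^2+2\beta_k\langle y^k,J(x-x^k)\rangle-2\beta_k\langle y^k,Jv^k\rangle\\&\le\|x^k-x\|^2+2\beta_k\langle y^k,f(x)-f(x^k)\rangle+2\alpha_k^2.\end{aligned}$$

Since $x^{k+1}=(1-\gamma_k)x^k+\gamma_k(x^k+v^k)$, convexity of the squared norm yields (7). □

**Proposition 2.**

*i) Suppose that there are $\hat x\in C$ and $R\ge0$ such that $f(\hat x)\preceq f(x^k)$ whenever $\|x^k-\hat x\|>R$. Then $\{x^k\}$ is bounded.*

*ii) If $\{x^k\}$ converges, its limit is weakly efficient.*

*Proof.* i) If $\|x^k-\hat x\|\le R$, then $\|x^{k+1}-\hat x\|\le R+\sup_i\alpha_i$. Otherwise (7) shows that the squared distance to $\hat x$ grows by at most $2\alpha_k^2$. These increments are summable.

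ii) Let $x^k\to x^*$, and suppose that $f(\hat x)\prec f(x^*)$ with $\hat x\in C$. For some $\mu>0$ and all large $k$,

$$\langle y^k,f(\hat x)-f(x^k)\rangle\le\varphi(f(\hat x)-f(x^k))\le-\mu.$$

Summing (7) with $x=\hat x$ gives $\sum_k\gamma_k\beta_k<\infty$. As $\{\eta_k\}$ is bounded, this contradicts (5). □

By (i), boundedness follows from $T\neq\emptyset$. It also holds for multiobjective problems whose objectives are all coercive on $C$, and of course when $C$ is bounded.

We use the following elementary form of the quasi-Fejér principle (cf. [6]). If $\bar x$ is a cluster point of $\{x^k\}$, and $\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2+\epsilon_k$ for all large $k$ with summable $\epsilon_k\ge0$, then $x^k\to\bar x$.

### 2.3 Convergence of the method

Fix $e\in\operatorname{int}K$ with $\langle y,e\rangle\ge1$ for all $y\in G$. If $\lambda\ge0$ and $\varphi(w)\le\lambda$, then $w\preceq\lambda e$. For a problem in $\mathcal H_\nu$, each bounded convex subset of $C$ admits a constant $M$ such that, for $x,x'$ in that subset,

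$$\|f(x')-f(x)-J_f(x)(x'-x)\|\le M\|x'-x\|^{1+\nu}. \tag{8}$$

The next proposition replaces the monotonicity that the Armijo search would provide.

**Proposition 3.** *Let the problem belong to $\mathcal H_\nu$, and let $\{x^k\}$ be bounded.*

*i) If $\inf_k\eta_k=0$ or $\nu=1$, then $\{x^k\}$ converges.*

*ii) If $\inf_k\eta_k>0$, $\nu<1$ and $r_0<\infty$, there is $M_1$ such that, for all $k$ and every cluster point $\bar x$,*

$$f(x^{k+1})\preceq f(x^k)+M_1\alpha_k^p\,e,\qquad f(\bar x)\preceq f(x^k)+M_1r_k\,e. \tag{9}$$

*Proof.* If $\inf_k\eta_k=0$, some cluster point $\bar x$ satisfies $J_f(\bar x)^\top y=0$ for all $y\in G$. By convexity, $f(\bar x)\preceq f(x^k)$ for all $k$. Then (7) and the quasi-Fejér principle give $x^k\to\bar x$.

Assume now that $\inf_k\eta_k>0$, so that $\beta_k=O(\alpha_k)$. By (8), Proposition 1 and $\gamma_k^{1+\nu}\le\gamma_k$,

$$\varphi\big(f(x^{k+1})-f(x^k)\big)\le\gamma_k\Big(M\|v^k\|^{1+\nu}-\frac{\|v^k\|^2}{\beta_k}\Big). \tag{10}$$

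If $\nu=1$, the right-hand side is nonpositive for large $k$. Any cluster point $\bar x$ then satisfies $f(\bar x)\preceq f(x^k)$ for large $k$, and convergence follows as before.

If $\nu<1$, the right-hand side of (10) is positive only when $\|v^k\|^{1-\nu}<M\beta_k$. It is therefore at most $M(M\beta_k)^p\le M_1\alpha_k^p$ for a suitable $M_1$. This is the first relation in (9). The second follows by summing the first from index $k$ onwards and passing to the limit along a subsequence converging to $\bar x$. □

**Theorem 1.** *Let the problem belong to $\mathcal H_\nu$. Assume either that $\nu=1$, or that $\nu<1$ and $(S_0)$ holds. Then every bounded sequence generated by (2), (3) and (5) converges to a weakly efficient point.*

*Proof.* By Proposition 2(ii) it is enough to prove convergence. By Proposition 3(i) we may assume that $\nu<1$ and $\inf_k\eta_k>0$. Condition $(S_0)$ implies $r_0<\infty$. Let $\bar x$ be a cluster point. Since $y^k\in K^*$ and $\|y^k\|\le1$, (7) and (9) give

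$$\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2+2M_1\|e\|\,\beta_kr_k+2\alpha_k^2.$$

The error terms are summable by $(S_0)$ and (2). Hence $x^k\to\bar x$. □

## 3 The method without line search: polyhedral case

We first record what the hypothesis $T\ne\emptyset$ gives by itself. The statement is in the spirit of [2, 7], and we claim no novelty for it. It will show that $T$ is empty in the examples of Section 4.

**Proposition 4.** *If $K$ is polyhedral and $T\neq\emptyset$, then $\{x^k\}$ converges to a weakly efficient point.*

*Proof.* Take $\hat x\in T$. By (7), $\{x^k\}$ is bounded and the nonnegative numbers

$$\epsilon_k=2\gamma_k\beta_k\langle y^k,f(x^k)-f(\hat x)\rangle+2\alpha_k^2$$

are summable. Let $\bar x$ be a cluster point, so that $f(\hat x)\preceq f(\bar x)$. Write $K=\{w:\langle a_i,w\rangle\ge0\text{ for all }i\}$ with finitely many $a_i$. There is $\delta>0$ such that $\|x^k-\bar x\|\le\delta$ implies

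$$\langle a_i,f(\bar x)-f(x^k)\rangle\le\langle a_i,f(x^k)-f(\hat x)\rangle\quad\text{for all }i.$$

Indeed, if $\langle a_i,f(\bar x)-f(\hat x)\rangle>0$, this follows from continuity. Otherwise the left side is the negative of the right side, which is nonnegative.

By (7), $\|x^{k+1}-\bar x\|^2\le\|x^k-\bar x\|^2+\epsilon_k$ whenever $\|x^k-\bar x\|\le\delta$. Given $\delta'\in(0,\delta]$, choose $k$ with $\|x^k-\bar x\|^2+\sum_{i\ge k}\epsilon_i\le\delta'^2$. By induction, all later iterates are within $\delta'$ of $\bar x$. Thus $x^k\to\bar x$, and Proposition 2(ii) applies. □

We return to sequences which are only known to be bounded. In Theorem 1, the cluster point $\bar x$ dominates $x^k$ up to an error of order $r_k$. For polyhedral problems we can reduce the error to order $r_k^{1+\nu}$ by moving $\bar x$ slightly.

We need Hoffman's bound [14]: for every matrix $A$ there is a constant $L_A$ such that

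$$\operatorname{dist}\big(x,\{x':Ax'\le b\}\big)\le L_A\|(Ax-b)_+\|$$

for all $x$ and all $b$ for which the system $Ax'\le b$ is solvable.

**Proposition 5.** *Let the problem belong to $\mathcal P_\nu$ with $\nu<1$. Assume that $\{x^k\}$ is bounded, $\inf_k\eta_k>0$ and $r_0<\infty$, and let $\bar x$ be a cluster point. There is a constant $M_2$ with the following property. For every $\ell$ there are $w^0,\dots,w^\ell\in C$ such that*

$$\|w^k-\bar x\|\le M_2r_k,\qquad\varphi\big(f(w^k)-f(x^k)\big)\le M_2r_k^{1+\nu}\qquad(k\le\ell),$$

*and $\|w^{k+1}-w^k\|\le M_2\alpha_k^p$ for $k<\ell$.*

*Proof.* Let $\tilde f(x)=f(\bar x)+J_f(\bar x)(x-\bar x)$ and

$$D_k=\{x\in C:\tilde f(x)\preceq f(x^k)\}.$$

By $K$-convexity, $x^k\in D_k$. The sets $D_k$ are thus nonempty polyhedra, described by a single matrix with varying right-hand sides. Hoffman's bound gives a constant $L$, independent of $k$, such that

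$$x\in C,\quad\lambda\ge0,\quad\tilde f(x)\preceq f(x^k)+\lambda e\quad\Longrightarrow\quad\operatorname{dist}(x,D_k)\le L\lambda. \tag{11}$$

Let $w^\ell$ be the projection of $\bar x$ onto $D_\ell$. For $k=\ell-1,\dots,0$, let $w^k$ be the projection of $w^{k+1}$ onto $D_k$. Since $\tilde f(\bar x)=f(\bar x)$, (9) and (11) give $\|w^\ell-\bar x\|\le LM_1r_\ell$. Also

$$\tilde f(w^{k+1})\preceq f(x^{k+1})\preceq f(x^k)+M_1\alpha_k^pe,$$

so $\|w^k-w^{k+1}\|\le LM_1\alpha_k^p$. Adding these bounds gives $\|w^k-\bar x\|\le LM_1r_k$.

Finally, take $M$ as in (8) for the set of points of $C$ within distance $LM_1r_0$ of $\bar x$. Since $\tilde f(w^k)\preceq f(x^k)$,

$$\varphi\big(f(w^k)-f(x^k)\big)\le\|f(w^k)-\tilde f(w^k)\|\le M(LM_1r_k)^{1+\nu}.$$

None of the constants depends on $\ell$. □

**Theorem 2.** *Let the problem belong to $\mathcal P_\nu$ with $\nu<1$, and assume $(S_\nu)$. Then every bounded sequence generated by (2), (3) and (5) converges to a weakly efficient point.*

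*Proof.* As in Theorem 1, we may assume that $\inf_k\eta_k>0$, and we need only prove convergence. Take a cluster point $\bar x$, an index $\ell$, and the points $w^k$ of Proposition 5. All the $x^k$ and $w^k$ lie in a bounded set which does not depend on $\ell$. Let $\Delta$ be its diameter.

Apply (7) with $x=w^k$, and then replace $w^k$ by $w^{k+1}$ on the left. For $k<\ell$ we obtain

$$\|x^{k+1}-w^{k+1}\|^2\le\|x^k-w^k\|^2+\epsilon_k,\qquad\epsilon_k=2M_2\beta_kr_k^{1+\nu}+2\alpha_k^2+2\Delta M_2\alpha_k^p.$$

The $\epsilon_k$ do not depend on $\ell$, and they are summable by $(S_\nu)$ and (2). Summing from $k=i$ to $\ell-1$ gives

$$\|x^\ell-\bar x\|\le M_2r_\ell+\Big[\big(\|x^i-\bar x\|+M_2r_i\big)^2+\sum_{k\ge i}\epsilon_k\Big]^{1/2}\qquad(i<\ell).$$

Take the upper limit as $\ell\to\infty$, and then let $i\to\infty$ along a subsequence with $x^i\to\bar x$. It follows that $x^\ell\to\bar x$. □

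## 4 Necessity of the stepsize conditions

In this section $\gamma_k\equiv1$. In the examples, $K=\mathbb R^2_+$ and $G$ is the canonical basis. Until Theorem 3 we assume that

$$0<\nu<1,\qquad\alpha_{k+1}/\alpha_k\to1,\qquad r_0<\infty. \tag{12}$$

### 4.1 Two problems with two objectives

Put $h(z)=|z|^{1+\nu}/(1+\nu)$ and $W(s)=\frac12\max\{|s|-\frac12,0\}^2$. Consider the objectives

$$f_1=u+W(s)+t,\qquad f_2=u+W(s)-t+2h(z). \tag{13}$$

A convex $C^1$ function $H:\mathbb R^2\to\mathbb R$ determines two convex problems.

- In $P(H)$, the variable is $x=(s,t,z)$, the feasible set is $\mathbb R^3$, and $u$ in (13) stands for $H(s,t)$.
- In $Q(H)$, the variable is $x=(s,t,z,u)$, and the feasible set is $\{x\in\mathbb R^4:u\ge H(s,t)\}$.

Problem $Q(H)$ always belongs to $\mathcal H_\nu$. Problem $P(H)$ belongs to $\mathcal P_\nu$ if $\nabla H$ is $\nu$-Hölder. In both problems $\eta_k\ge1$, because the $t$-derivatives of $f_1$ and $f_2$ differ by 2. We treat the two problems together, and statements about $u_k$ refer only to $Q(H)$.

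Both problems have a *locality property*. Suppose that $\tilde H\ge H$ is convex and $C^1$, and that $\tilde H=H$ at the points $(s_k,t_k)$, $k\le\ell$, generated with $H$. Then, from the same $x^0$, the function $\tilde H$ generates the same $x^1,\dots,x^\ell$. For $P$, the reason is that these points minimize $\tilde H-H$, so the gradients agree there. For $Q$, the objectives are unchanged, and the smaller feasible set still contains $x^0,\dots,x^\ell$.

We next compute one step of the method.

**Proposition 6.** *Suppose that $\|\nabla H\|\le L$ everywhere, that $L\eta_k\le1/2$, and that $u_k=H(s_k,t_k)$. Let $(H_s^k,H_t^k)$ denote $\nabla H(s_k,t_k)$ for $P(H)$, and $\nabla H(s_{k+1},t_{k+1})$ for $Q(H)$. Then $u_{k+1}=H(s_{k+1},t_{k+1})$, and there is $N_k\in[1/2,3/2]$ such that*

$$s_{k+1}=s_k-\beta_k\big(W'(s_k)+N_kH_s^k\big), \tag{14}$$

$$z_{k+1}=z_k-b_k\alpha_kh'(z_k),\qquad t_{k+1}=t_k-b_k\alpha_kh'(z_k)^2, \tag{15}$$

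*where*

$$b_k=\frac{1+N_kH_t^k}{\eta_k\,(1+h'(z_k)^2)}>0.$$

*Proof.* Write $y^k=\frac12(1+\rho,1-\rho)$ with $|\rho|\le1$, and $g=h'(z_k)$. Denote the components of $v^k$ by $v_s,v_t,v_z,v_u$. By (6), the vector $-v^k-\beta_kJ_f(x^k)^\top y^k$ is normal to the feasible set at $x^{k+1}$. Hence

$$v_s=-\beta_k\big(W'(s_k)+N_kH_s^k\big),\quad v_t=-\beta_k(\rho+N_kH_t^k),\quad v_z=-\beta_k(1-\rho)g. \tag{16}$$

For $P(H)$ this holds with $N_k=1$. For $Q(H)$ the normal vector is $\beta_kN_k(H_s^k,H_t^k,0,-1)$, where $N_k\ge0$ vanishes if the constraint is inactive at $x^{k+1}$, and $v_u=\beta_k(N_k-1)$. Feasibility gives $v_u\ge-L\|v^k\|\ge-L\eta_k\beta_k$, so $N_k\ge1/2$. The constraint is therefore active at $x^{k+1}$. This gives $v_u\le L\eta_k\beta_k$, and so $N_k\le3/2$. In both problems $|N_kH_t^k|\le3/4$.

Half the difference between the two components of $J_f(x^k)v^k$ equals

$$v_t-gv_z=-\beta_k\big(\rho+N_kH_t^k-(1-\rho)g^2\big). \tag{17}$$

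Since $y^k$ attains the maximum defining $\varphi(J_f(x^k)v^k)$, this number is nonnegative if $\rho>-1$ and nonpositive if $\rho<1$. The right side of (17) is negative for $\rho=1$ and positive for $\rho=-1$. Hence $|\rho|<1$ and (17) vanishes. Thus $v_t=gv_z$ and $1-\rho=(1+N_kH_t^k)/(1+g^2)$. Together with (16), this proves (14) and (15). □

Given $\varepsilon>0$, call $H$ *admissible* if it is convex, $C^1$ and nonnegative, satisfies $\|\nabla H\|\le\varepsilon$ everywhere, and vanishes on $[-1,1]\times[0,\infty)$. The next proposition shows that $t_k$ drifts at rate $\alpha_k^p$, uniformly over admissible $H$.

**Proposition 7.** *For each of the two problems there are $\varepsilon,c>0$, an index $\bar k$ and a starting point $x^0$ such that, for every admissible $H$:*

*i) $\{x^k\}$ is bounded, $|s_k|\le1$ for all $k$, $\{t_k\}$ is nonincreasing, and $t_{\bar k}=0$;*

*ii) for $k\ge\bar k$, the conclusions of Proposition 6 hold, $\eta_k\le2$, and $t_k-t_{k+1}\ge c\,\alpha_k^p$.*

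*Proof.* Let $\bar\eta=1$ for $P$ and $\bar\eta=\sqrt2$ for $Q$. Put $d_k=(\alpha_k/(2\bar\eta))^{1/(1-\nu)}$.

We first choose the constants. The map $\zeta\mapsto2\zeta^\nu-\zeta$ fixes $1$, where its derivative is $2\nu-1\in(-1,1)$. So it maps some compact interval $I\subset[1/2,3/2]$ centered at $1$ into the interior of $I$. By compactness there is $\varepsilon_1\in(0,1/2]$ such that

$$a\,|2b\zeta^\nu-\zeta|\in I\quad\text{whenever }\zeta\in I,\ |a-1|\le\varepsilon_1,\ |b-1|\le\varepsilon_1. \tag{18}$$

Under the conditions

$$\sup\|\nabla H\|\le\varepsilon,\qquad|s_k|\le\tfrac12+2\varepsilon,\qquad|h'(z_k)|\le\varepsilon,\qquad u_k=H(s_k,t_k), \tag{19}$$

we have $\eta_k=\bar\eta+O(\varepsilon)$. For small $\varepsilon$, Proposition 6 then applies and gives $\bar\eta b_k=1+O(\varepsilon)$. The implied constants are absolute. Fix $\varepsilon\in(0,1/4]$ so small that (19) implies $\eta_k\le2$ and $|\bar\eta b_k-1|\le\varepsilon_1$. By (2) and (12), we can fix $\bar k$ such that

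$$\alpha_k\le1,\qquad(2d_k)^\nu\le\varepsilon,\qquad|d_k/d_{k+1}-1|\le\varepsilon_1\qquad(k\ge\bar k).$$

Next we choose $x^0$. Take $H=0$ and $s_0=u_0=0$. By Proposition 6 with $L=0$, we have $s_k=u_k=0$ for all $k$. Also $z_{k+1}=\Phi_k(z_k)$, where $\Phi_k:\mathbb R\to\mathbb R$ is continuous and $|\Phi_k(z)-z|\le\alpha_k$. Each $\Phi_k$ is therefore onto, and we can choose $z_0$ so that $z_{\bar k}=d_{\bar k}$. The increments of $t_k$ are nonpositive and independent of $t_0$, so we can choose $t_0$ with $t_{\bar k}=0$. By locality, every admissible $H$ generates these same iterates up to index $\bar k$.

Now let $H$ be admissible. We claim that, for $k\ge\bar k$,

$$|s_k|\le\tfrac12+2\varepsilon,\qquad\zeta_k:=|z_k|/d_k\in I,\qquad u_k=H(s_k,t_k). \tag{20}$$

This is true at $\bar k$. If it is true at $k$, then (19) holds and Proposition 6 applies. In particular $u_{k+1}=H(s_{k+1},t_{k+1})$. Since $\beta_k\le1$, the map $s\mapsto s-\beta_kW'(s)$ is odd and nondecreasing. So (14) gives

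$$|s_{k+1}|\le\tfrac12+2\varepsilon-2\varepsilon\beta_k+\tfrac32\varepsilon\beta_k\le\tfrac12+2\varepsilon.$$

Since $\alpha_kd_k^\nu=2\bar\eta d_k$, (15) gives

$$\zeta_{k+1}=\frac{d_k}{d_{k+1}}\,\big|2\bar\eta b_k\zeta_k^\nu-\zeta_k\big|,$$

which lies in $I$ by (18). This proves (20).

Finally, for $k\ge\bar k$ we have $t_k-t_{k+1}=b_k\zeta_k^{2\nu}\alpha_kd_k^{2\nu}$. As $1+2\nu/(1-\nu)=p$, this lies between two positive multiples of $\alpha_k^p$ that do not depend on $H$ or $k$. The lower bound completes (ii). The upper bound and $r_0<\infty$ show that $\{t_k\}$ is bounded, and (20) then bounds the other coordinates. □

### 4.2 Construction of nonconvergent sequences

For $j\ge0$ define

$$k_j=\min\{k:r_k\le2^{-j}\},\qquad B_j=\sum_{k_j\le k<k_{j+1}}\alpha_k,\qquad\omega_j=\frac{c}{12}\,2^{-j}.$$

From $\alpha_{k+1}/\alpha_k\to1$ we get $r_k/\alpha_k^p\to\infty$. Hence $r_{k+1}/r_k\to1$ and $2^jr_{k_j}\to1$. For all large $j$ we thus have $k_j\ge\bar k$ and $r_{k_j}-r_{k_{j+1}}\ge2^{-j}/4$. For such $j$, Proposition 7 gives, for every admissible $H$,

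$$t_{k_j}\le0,\qquad t_{k_{j+1}}\le t_{k_j}-3\omega_j. \tag{21}$$

We use these successive ranges of $t$ to change the slope of $H$ in the variable $s$.

**Proposition 8.** *Let $\{\lambda_j\}$ be positive and nonincreasing, with*

$$\sum_j2^j\lambda_j<\infty,\qquad\sum_jB_j\lambda_j=\infty. \tag{22}$$

*For each of the two problems there is an admissible $H$ for which the sequence of Proposition 7 satisfies $\liminf s_k\le-1/2$ and $\limsup s_k\ge1/2$. If $\lambda_j=O(2^{-(1+\nu)j})$, then $\nabla H$ is moreover $\nu$-Hölder on $\mathbb R^2$.*

*Proof.* The numbers $\delta_j=2\lambda_{j-1}/\omega_j$ are summable. Choose $j_0\ge1$ such that (21) holds for $j\ge j_0$, $\omega_{j_0}\le1$, and $\sum_{j\ge j_0}\delta_j\le\varepsilon/2$.

By (22), the integers $j\ge j_0$ can be split into consecutive finite intervals $E_1,E_2,\dots$ such that

$$\sum_{j\in E_\ell'}B_j\lambda_j>8,\qquad\text{where }E_\ell'=E_\ell\setminus\{\min E_\ell\}. \tag{23}$$

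Put $\sigma_{j_0-1}=0$, and $\sigma_j=(-1)^\ell\lambda_j$ for $j\in E_\ell$. Let $\kappa_j=(\sigma_j-\sigma_{j-1})/\delta_j$, so that $|\kappa_j|\le\omega_j\le1$.

Let $\chi$ be the convex function with $\chi(0)=0$ and $\chi'(\xi)=\min\{1,\max\{\xi,0\}\}$. Start from $H_{j_0-1}=0$. Given the admissible function $H_{j-1}$, let $\tau_j\le0$ be the value of $t_{k_j}$ that it generates, and define

$$R_j(s,t)=\delta_j\omega_j\,\chi\Big(\frac{\tau_j-\omega_j-t+\kappa_js}{\omega_j}\Big),\qquad H_j=H_{j-1}+R_j.$$

The function $R_j$ is convex, nonnegative and $C^1$. Its gradient is $\delta_j(\kappa_j,-1)$ times a number in $[0,1]$. For $|s|\le1$,

$$R_j=0\text{ and }\nabla R_j=0\ \text{ if }t\ge\tau_j,\qquad\nabla R_j=\delta_j(\kappa_j,-1)\ \text{ if }t\le\tau_j-3\omega_j. \tag{24}$$

Thus $H_j$ is admissible, and the recursion continues. All $R_j$ vanish at the origin and $\sum_j\nabla R_j$ converges uniformly, so $H=\sum_{j\ge j_0}R_j$ is admissible too.

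By locality, $H_{j-1}$ and $H_j$ generate the same iterates up to index $k_j$. Applying (21) to $H_j$ gives $\tau_{j+1}\le\tau_j-3\omega_j$. Consequently $H=H_{j-1}$ on $[-1,1]\times[\tau_j,\infty)$. By locality again, the sequence generated with $H$ satisfies $t_{k_j}=\tau_j$ for every $j\ge j_0$. We now consider this sequence.

If $k_j\le k<k_{j+1}$, both $t_k$ and $t_{k+1}$ lie in $[\tau_{j+1},\tau_j]$. On $[-1,1]\times[\tau_{j+1},\tau_j]$, (24) gives $\nabla R_i=0$ for $i>j$, and $\nabla R_i=\delta_i(\kappa_i,-1)$ for $i<j$. Hence $H_s^k$ lies between $\sigma_{j-1}$ and $\sigma_j$. In particular,

$$(-1)^\ell H_s^k\ge\lambda_j\qquad(j\in E_\ell',\ k_j\le k<k_{j+1}). \tag{25}$$

Let $\ell$ be even, and suppose that $s_k>-1/2$ for all the indices $k$ in (25). Then $W'(s_k)\ge0$ for these indices. Since $\eta_k\le2$ and $N_k\ge1/2$, (14) gives $s_k-s_{k+1}\ge\alpha_k\lambda_j/4$. The indices are consecutive, so by (23) the variable $s$ decreases by more than 2. This contradicts $|s_k|\le1$. Hence $s_k\le-1/2$ for one of these indices. For odd $\ell$, the symmetric argument gives an index with $s_k\ge1/2$. This proves the first assertion.

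If $\lambda_j=O(2^{-(1+\nu)j})$, then $\delta_j\le c'\omega_j^\nu$ for some $c'$. At two points at distance $d>0$, the values of $\nabla R_j$ differ by at most $2\delta_j\min\{1,d/\omega_j\}$. So the values of $\nabla H$ differ by at most

$$2c'\Big(\sum_{\omega_j\le d}\omega_j^\nu+d\sum_{\omega_j>d}\omega_j^{\nu-1}\Big)\le2c'\Big(\frac1{1-2^{-\nu}}+\frac1{1-2^{\nu-1}}\Big)d^\nu.$$

□

We now drop the assumption $r_0<\infty$.

**Theorem 3.** *Let $0<\nu<1$, and let $\{\alpha_k\}$ satisfy (2) and $\alpha_{k+1}/\alpha_k\to1$.*

*i) If $(S_\nu)$ fails, there is a problem in $\mathcal P_\nu$, with $K=\mathbb R^2_+$ and $C=\mathbb R^3$, on which the search-free method generates a bounded nonconvergent sequence from some starting point. The same holds with $C$ a compact box.*

*ii) If $\sup_kr_k\sum_{i\le k}\alpha_i=\infty$, there is a problem in $\mathcal H_\nu$, with $K=\mathbb R^2_+$, $n\le4$ and $C$ compact, on which the search-free method generates a nonconvergent sequence from some starting point.*

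*Proof.* Intersecting $C$ with a compact box that contains all the iterates does not change them. It therefore suffices to produce bounded nonconvergent sequences.

i) Suppose first that $r_0<\infty$, and take $\lambda_j=2^{-(1+\nu)j}$. Since $r_k\le2^{-j}$ for $k\ge k_j$,

$$\sum_jB_j\lambda_j\ge\sum_{k\ge k_0}\alpha_kr_k^{1+\nu}=\infty.$$

So (22) holds, and Proposition 8 provides the required problem $P(H)$.

Suppose next that $r_0=\infty$. Then $p^*=\inf\{q>0:\sum_k\alpha_k^q<\infty\}$ satisfies $1<p\le p^*\le2$. Choose $p'>p^*$ with $(1+4p')/5<p^*$. Put

$$\nu'=\frac{p'-1}{p'+1}\in(\nu,1),\qquad r_k'=\sum_{i\ge k}\alpha_i^{p'}<\infty.$$

Then $p'$ and $r_k'$ are the quantities (4) for the exponent $\nu'$. The series $\sum_k\alpha_k^{p'}/\sqrt{r_k'}$ converges, because its terms are at most $2(\sqrt{r_k'}-\sqrt{r_{k+1}'})$. Moreover,

$$\alpha_k^{(1+4p')/5}=\big(\alpha_k(r_k')^2\big)^{1/5}\Big(\frac{\alpha_k^{p'}}{\sqrt{r_k'}}\Big)^{4/5}\le\alpha_k(r_k')^2+\frac{\alpha_k^{p'}}{\sqrt{r_k'}}.$$

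The left side is not summable, so $\sum_k\alpha_k(r_k')^2=\infty$. Since $r_k'\to0$, also $\sum_k\alpha_k(r_k')^{1+\nu'}=\infty$. The first case, applied with $\nu'$, gives an example in $\mathcal P_{\nu'}\subset\mathcal P_\nu$.

ii) If $r_0=\infty$, use (i). Suppose that $r_0<\infty$. If we had $B_j=O(2^j)$, then for $k_j\le k<k_{j+1}$ we would have $\sum_{i\le k}\alpha_i=O(2^j)$ and $r_k\le2^{-j}$, contrary to the hypothesis. So there are $j_1<j_2<\cdots$ with $B_{j_i}\ge2^{i+j_i}$. Define

$$\lambda_j=\sum_{i:\,j_i\ge j}2^{-i-j_i}.$$

This sequence is positive and nonincreasing, and $B_{j_i}\lambda_{j_i}\ge1$ for every $i$. Also

$$\sum_j2^j\lambda_j=\sum_{i\ge1}2^{-i}\sum_{j\le j_i}2^{j-j_i}\le2.$$

So (22) holds, and Proposition 8 provides the required problem $Q(H)$. □

On the compact versions of these problems, the method with the Armijo search converges, by the theorem of [12]. For the search-free sequences, Proposition 4 shows that $T=\emptyset$.

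### 4.3 The thresholds

**Theorem 4.** *Consider stepsizes satisfying (2). Let $0<\nu<1$ in (i) and (ii), and $0<\nu\le1$ in (iii) and (iv).*

*i) A sequence with $\alpha_{k+1}/\alpha_k\to1$ is safe for $\mathcal P_\nu$ if and only if $(S_\nu)$ holds. It is safe for $\mathcal H_\nu$ if $(S_0)$ holds, and only if $\sup_kr_k\sum_{i\le k}\alpha_i<\infty$.*

*ii) Let $\alpha_k=(k+1)^{-a}$ with $1/2<a\le1$. This sequence is safe for $\mathcal P_\nu$ if and only if*

$$a>\frac{(1-\nu)(2+\nu)}{2+\nu+\nu^2}.$$

*It is safe for $\mathcal H_\nu$ if $a>1-\nu$, and it is not if $a<1-\nu$.*

*iii) All nonincreasing sequences are safe for $\mathcal P_\nu$ if and only if $\nu\ge(\sqrt{33}-3)/6$. They are all safe for $\mathcal H_\nu$ if and only if $\nu\ge1/2$.*

*iv) For either class, all sequences are safe if and only if $\nu=1$.*

*Proof.* Theorem 1 covers $\nu=1$, so let $\nu<1$. Item (i) follows from Theorems 1–3. For $\theta\in\{0,\nu\}$ put

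$$q_\theta=\frac{1+(1+\theta)p}{2+\theta}\in(1,p),\qquad\text{so that}\quad q_0=\frac1{1-\nu},\quad q_\nu=\frac{2+\nu+\nu^2}{(1-\nu)(2+\nu)}.$$

ii) If $ap\le1$, then $r_k=\infty$ and $aq_\theta<1$. If $ap>1$, then $r_k$ is of exact order $k^{1-ap}$, and $(S_\theta)$ means $a+(1+\theta)(ap-1)>1$. In both cases $(S_\theta)$ is equivalent to $aq_\theta>1$. If $aq_0<1$, then $r_k\sum_{i\le k}\alpha_i$ is either infinite or of exact order $k^{2(1-aq_0)}$, and so it is unbounded. Now apply (i).

iii) Write $q=q_\theta$. If $q\ge2$, then $S=\sum_k\alpha_k^q$ is finite. For nonincreasing stepsizes, $r_k\le S\alpha_k^{p-q}$. Since $1+(1+\theta)(p-q)=q$,

$$\sum_k\alpha_kr_k^{1+\theta}\le S^{2+\theta}<\infty,$$

and Theorem 1 or Theorem 2 applies. If $q<2$, then by (ii) the sequence $(k+1)^{-a}$ is not safe for the corresponding class when $1/2<a<1/q$. Finally, $q_0\ge2$ means $\nu\ge1/2$, and $q_\nu\ge2$ means $3\nu^2+3\nu-2\ge0$.

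iv) By (i), it suffices to construct a sequence which satisfies (2) and $\alpha_{k+1}/\alpha_k\to1$ but violates $(S_\nu)$. For $j\ge1$ let $\Lambda_j=4^{(j+1)p}$, and choose an integer $\ell_j>j+1$ with $2^{-\ell_j}(\Lambda_j+1)\le2^{-j}$. Stage $j$ of the sequence has three parts:

- it starts at $2^{-j}$ and decreases by successive factors $2^{-1/j}$ to $2^{-\ell_j}$;
- it repeats this value until the repeated terms have a sum in $[\Lambda_j,\Lambda_j+1]$;
- it increases by successive factors $2^{1/j}$ to $2^{-j-1}$, where the next stage begins.

The ratios of consecutive terms tend to 1. The terms of stage $j$ have sum at least $\Lambda_j$, and their squares have sum at most $2^{-j}+O(j4^{-j})$. Hence (2) holds. On the constant part of stage $j$ we have $r_k\ge2^{-(j+1)p}$, so $r_k^{1+\nu}\ge1/\Lambda_j$. Each stage therefore contributes at least 1 to the series in $(S_\nu)$. □

## 5 Final remarks

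For a scalar convex objective, (2) guarantees convergence without a line search whenever a solution exists [1]. With two objectives this is false, even for smooth objectives on a box, so the Armijo search of [12] cannot simply be deleted. Theorems 1 and 2 show that Hölder continuity of the Jacobian, together with a condition on the stepsizes, can take its place. The Hölder constant never has to be known. Neither does the exponent, since $\alpha_k=1/(k+1)$ is safe for every $\mathcal H_\nu$.

Two points remain open. First, for the general class $\mathcal H_\nu$ our necessary condition and our sufficient condition do not coincide. Among power stepsizes they leave undecided the single exponent $a=1-\nu$, for $\nu<1/2$. Second, Theorem 3 uses $\alpha_{k+1}/\alpha_k\to1$ to sustain the oscillation, and we do not characterize the individual safe sequences which lack this regularity.
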